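# The Price of Layer-by-Layer Lexicographic Smoothing in Streaming Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract**—A streaming hierarchy can be scheduled from the clients upward, with each node smoothing its own link lexicographically optimally and passing the result upstream as a fixed demand. We ask how much this procedure loses on a link, compared with the best global schedule for that link. For divisible data, proxy buffers of constant size, and no hard bandwidth limits, we prove bounds that do not depend on the depth of the hierarchy. Over $T$ time steps, the worst-case loss in peak bandwidth is $2\ln T\pm O(1)$, whether there is one layer of proxies or arbitrarily many. For $1<p<\infty$, the loss in the $\ell_p$ norm is at most $p2^{p-1}$, regardless of the tree, the buffer sizes, and $T$. We determine the exact worst-case $\ell_p$ loss in two cases: trees with one proxy layer, and trees of any depth in which each proxy's input is smoothed separately. It equals the norm of the uncentered Hardy–Littlewood maximal operator at the conjugate exponent, which is $1+\sqrt2$ for $p=2$.

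**Index Terms**—Data smoothing, prefetching, content distribution networks, energy efficiency, submodular functions, maximal inequalities.

## 1 Introduction

Stored media usually reach their clients through a tree of proxies, and every buffer in that tree can be used to flatten the traffic above it. Anastasiadis, Varman, Vitter, and Yi [1] proposed scheduling such a system one layer at a time. Each node computes the lexicographically optimal (*lexopt*) aggregate schedule for its children, and that schedule becomes the node's own demand. No node needs information from below its children.

Every step of this procedure is optimal, but the whole need not be. A proxy may move data into a period that is quiet on its own link and busy at the server. The next layer treats the new times as deadlines and may move the same data again. One might therefore expect a new factor to be lost at every layer.

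We show that the losses do not compound in this way. Let $s$ be the traffic that the procedure puts on some link, and let $x$ be the traffic on that link under any valid global schedule. We assume divisible data, constant proxy buffers, and no hard bandwidth limits. Our results are as follows.

1. **Peak bandwidth.** In every tree and at every time $t$,
$$s(t)\le\sum_{t'}\frac{x(t')}{|t-t'|+1}.$$
This is a special case of an inequality for all unimodal weights (Theorem 1), which is already tight with one proxy layer. The worst-case ratio of the peaks lies between $2\ln T-4$ and $2\ln T+1$.

2. **Energy.** Suppose that rate $r$ costs power $r^p$, with $1<p<\infty$. In every tree, $\|s\|_p\le p2^{p-1}\|x\|_p$ (Theorem 2). For quadratic power, the layered schedule is thus within a factor 16 of the minimum energy on all links at once.

3. **The exact constant.** Suppose that there is only one proxy layer, or that each proxy's input is smoothed separately from those of its siblings. Then the worst-case value of $\|s\|_p/\|x\|_p$ is an explicit constant $C_p$ (Theorems 3 and 4). The corresponding energy ratios are $3+2\sqrt2\approx5.83$ for $p=2$ and $64$ for $p=3$.

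For joint smoothing with two or more proxy layers, we do not determine the exact $\ell_p$ constant.

Section 2 reviews earlier work, and Section 3 gives the model. Sections 4, 5, and 6 prove the three upper bounds. Section 7 constructs the lower-bound instances, and Section 8 lists open questions.

## 2 Related Work

Salehi et al. [2] found the smoothest schedule for one buffered stream. Zhao and Tripathi [3] minimized the peak of several multiplexed streams, and Anastasiadis et al. [1] strengthened this to lexicographic optimality. The latter paper introduces the layered procedure studied here and compares joint with separate smoothing experimentally. Its optimality proofs concern one layer. Rexford and Towsley [4] and Sen et al. [5] optimize smoothing along paths and multicast trees, where a single stream is carried. We know of no published worst-case bound for repeated smoothing and merging of different streams.

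The closest worst-case results concern the Average Rate heuristic of Yao, Demers, and Shenker [6], which spreads every job uniformly over its window. They bounded its energy ratio by $2^{p-1}p^p$, and Bansal et al. [7] showed that this is nearly tight for large $p$. Our lower-bound instances simulate that heuristic with one layer of unbuffered proxies. On those instances, Theorem 3 reduces to a short duality argument. The work here lies in handling arbitrarily many further layers, whose buffers are also available to the competing schedule.

We use several known ideas. The norm of the maximal operator is due to Grafakos and Montgomery-Smith [8]. Lemma 1 is a form of the saturation property in [1] and of Fujishige's description of lexicographically optimal bases [9]. The potential of Section 4 is a Lovász extension [10]. The integration in Section 5 follows the usual proof of Doob's inequality [11]. The evolution in Lemma 5 is the one-dimensional total variation flow [12], with different boundary conditions.

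## 3 Definition of the Layered Smoothing Problem

### 3.1 The Model

Time consists of steps $1,\dots,T$, and traffic sequences are zero outside this range. Intervals are intervals of integers. We write $f(J)=\sum_{t\in J}f(t)$ and $\langle f,g\rangle=\sum_t f(t)g(t)$. A nonnegative sequence is *unimodal* if it is nondecreasing up to some step and nonincreasing afterward.

The network is a rooted tree. The root is the server, the leaves are clients, and the other nodes are proxies. Each node $v$ other than the root receives a real sequence $y_v\ge0$. Each nonleaf node $u$ has one shared outgoing link, which carries
$$s_u=\sum_{v\text{ child of }u}y_v .$$

Let $Y_v(t)=y_v([1,t])$. A global schedule is *valid* if, for every nonroot node $v$,
$$L_v(t)\le Y_v(t)\le U_v(t)\quad(1\le t\le T),\qquad Y_v(T)=L_v(T).$$
The bounds are defined as follows, with $L_v(0)=U_v(0)=0$.

- For a client, $L_v$ is its given cumulative demand, and $U_v\ge L_v$ is any given nondecreasing sequence. This includes the choice $U_v(t)=L_v(t-1)+\mu_v$ of [1].
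- For a proxy, $L_v(t)=s_v([1,t])$ and $U_v(t)=L_v(t)+\mu_v$. Thus the buffer size $\mu_v\ge0$ limits the data held from one step to the next.

A sequence is *lexopt* in a set if its decreasing rearrangement is lexicographically smallest. We study two procedures, both of which visit children before parents.

- In *joint layering*, the procedure of [1], node $u$ chooses the inputs of all its children so that $s_u$ is lexopt.
- In *separate layering*, node $u$ makes the aggregate input of its client children lexopt, and makes the input of each proxy child lexopt on its own.

Separate layering is joint layering in a tree with extra unbuffered proxies. Bounds that hold for joint layering in all trees therefore apply to both procedures.

From now on, $s_u$ and $y_v$ refer to the layered schedule. We fix an arbitrary valid global schedule for comparison, with link traffic $x_u$ and inputs $z_v$. The *$\ell_p$ loss* at $u$ is the largest value of $\|s_u\|_p/\|x_u\|_p$ over all such schedules.

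For a proxy $v$ and an interval $I\subseteq[1,T]$, put $\mu_v(I)=0$ if $1\in I$, and $\mu_v(I)=\mu_v$ otherwise. The buffer holds at most $\mu_v(I)$ when $I$ begins, so
$$z_v(I)\ge x_v(I)-\mu_v(I).\tag{1}$$

### 3.2 Level Intervals

A *level interval* of a sequence $s\ge0$ is a maximal interval of $\{t:s(t)>\lambda\}$ for some $\lambda\ge0$. Two level intervals are either nested or separated by at least one step, so they form a forest under inclusion. We have the *level decomposition*
$$s=\sum_K\eta_K\mathbf 1_K,$$
where $\eta_K$ is the measure of the set of $\lambda$ that give rise to $K$. The *feet* of an interval $[i,j]$ are the steps $i-1$ and $j+1$.

**Lemma 1.** *Suppose that $s=\sum_v y_v$ is lexopt for given bounds $L_v,U_v$, and let $K=[i,j]$ be a level interval of $s$. Call $v$ active in $K$ if $y_v(K)>0$.*

*(a) Every sequence $y'$ that is valid for $L_v,U_v$ has $y'(K)\ge y_v(K)$.*

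*(b) If $v$ is a proxy active in $K$, then $y_v(K)=s_v(K)-\mu_v(K)$, and $y_v\ge s_v$ at both feet of $K$.*

*(c) For $1<p<\infty$, $s$ has minimum $\ell_p$ norm among the aggregates valid for these bounds.*

**Proof.** Let $v$ be active, and let $t$ be the last step of $K$ with $y_v(t)>0$. If $Y_v(j)>L_v(j)$, then $j<T$ and $Y_v>L_v$ throughout $[t,j]$. A small amount of data could then be postponed from $t$ to $j+1$, where $s$ is lower. This would make $s$ lexicographically smaller. Hence $Y_v(j)=L_v(j)$.

Similarly, if $Y_v(i-1)<U_v(i-1)$, then $i>1$. Since $U_v$ is nondecreasing, data could be advanced to $i-1$ from the first step of $K$ with $y_v>0$. Hence $Y_v(i-1)=U_v(i-1)$.

Thus $y_v(K)=L_v(j)-U_v(i-1)$. This gives (a), which is trivial for inactive $v$, and the equality in (b). At feet lying in $[1,T]$, an active proxy satisfies
$$y_v(j+1)\ge L_v(j+1)-L_v(j)=s_v(j+1),$$
$$y_v(i-1)\ge U_v(i-1)-U_v(i-2)\ge s_v(i-1).$$
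At $0$ and $T+1$, both sequences vanish.

For (c), part (a) implies $\sum_t(s(t)-\lambda)^+\le\sum_t(s'(t)-\lambda)^+$ for every valid aggregate $s'$. Integrate this against $\lambda^{p-2}\,d\lambda$. □

### 3.3 The Maximal Operator

For a finitely supported sequence $g\ge0$, define
$$Mg(t)=\max_{J\ni t}\frac{g(J)}{|J|}.$$
Let $1<p<\infty$ and $q=p/(p-1)$. Grafakos and Montgomery-Smith [8] proved that the analogous operator on $L^q(\mathbb R)$ has norm $C_p$, the unique positive root of
$$(q-1)C^q-qC^{q-1}-1=0 .$$
In particular, $C_2=1+\sqrt2$ and $C_3=4$.

The norm of $M$ on $\ell_q(\mathbb Z)$ is the same. For the upper bound, regard a sequence as a step function. For the lower bound, sample a continuous, compactly supported near-extremal function on finer and finer grids and apply Fatou's lemma. By Hölder's inequality,
$$\langle g,s\rangle\le\langle Mg,x\rangle\ \text{ for }g=s^{p-1}\quad\Longrightarrow\quad\|s\|_p\le C_p\|x\|_p.\tag{2}$$

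## 4 Peak Bandwidth in Trees of Arbitrary Depth

Fix a unimodal weight $g\ge0$ supported in $[1,T]$. In this section, all intervals lie in $[0,T+1]$. We bound $\langle g,s_u\rangle$ by a potential that can be passed from a node to its children without loss.

### 4.1 The Potential

For $\theta\ge0$, define
$$m(J)=\max_{J'\supseteq J}\frac{g(J')}{|J'|},\qquad m_\theta(J)=\min\{\theta,m(J)\},\qquad c_\theta(J)=|J|\,m_\theta(J).$$
The function $m_\theta$ does not increase when its argument is enlarged.

Put $h_\theta(t)=m_\theta(\{t\})=\min\{\theta,Mg(t)\}$. This sequence is unimodal. Indeed, $\{Mg>\lambda\}$ contains the interval $\{g>\lambda\}$ and is a union of intervals that meet it. Integrating (1) over the level sets of $h_\theta$ gives, for every proxy $v$,
$$\langle h_\theta,z_v\rangle\ge\langle h_\theta,x_v\rangle-\mu_v\bigl(\theta-h_\theta(1)\bigr).\tag{3}$$

The potential of a sequence with level decomposition $s=\sum_K\eta_K\mathbf 1_K$ is
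$$\Psi_\theta(s)=\sum_K\eta_K\,c_\theta(K).$$

**Lemma 2.** *If the intervals $J_1$ and $J_2$ intersect, then*
$$c_\theta(J_1\cup J_2)+c_\theta(J_1\cap J_2)\le c_\theta(J_1)+c_\theta(J_2).$$

**Proof.** We first treat $c(J)=|J|m(J)$. We may assume that neither interval contains the other and that $J_1$ starts first. Put $A=J_1\cup J_2$, $B=J_1\cap J_2$, $\alpha=m(A)$, and $\beta=m(B)$. With $e_i=|J_i|(m(J_i)-\alpha)\ge0$, the claim is
$$e_1+e_2\ge(\beta-\alpha)|B|.$$

Let $B'$ be a longest interval that contains $B$ and has average $\beta$. If $B'$ contains some $J_i$, then $m(J_i)=\beta$ and the claim follows. Otherwise $B'\subset A$. We have $g<\beta$ at the feet of $B'$, and $g\ge\beta$ somewhere in $B'$. By unimodality, $g$ is nondecreasing to the left of $B'$ and nonincreasing to its right.

Put $J_i'=J_i\cup B'$ and $X_i=g(J_i')-\alpha|J_i'|$. Since $|J_i|/|J_i'|\ge|B|/|B'|$, we have $e_i\ge X_i^+|B|/|B'|$. It remains to show that
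$$X_1^++X_2^+\ge(\beta-\alpha)|B'|.$$
If $A$ has average $\alpha$, then $X_1+X_2$ equals the right side. Otherwise, an interval attaining $m(A)$ extends beyond $A$, say on the left. Its first step has $g\ge\alpha$, since deleting that step cannot raise the average. Hence $g\ge\alpha$ on $J_1'\setminus B'$, and $X_1\ge(\beta-\alpha)|B'|$. This proves the inequality for $c$.

Now write $c_\theta(J)=\theta|J|+\phi(J)$, where $\phi(J)=\min\{0,c(J)-\theta|J|\}$. It suffices to prove the inequality for $\phi$. If both $\phi(J_i)$ are negative, it follows from the inequality for $c$. If, say, $\phi(J_2)=0$, it follows from $\phi(A)\le\phi(J_1)$ and $\phi(B)\le0$. □

### 4.2 Proof of the Bound

Different children are active in different level intervals. We therefore split the potential into linear pieces, one for each level interval, in such a way that every child can discard the pieces in which it is inactive.

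Let $\mathcal K$ be the forest of level intervals of a sequence. Put
$$\gamma_K=m_\theta(K)-m_\theta(\text{parent of }K)\ge0,$$
where the second term is zero if $K$ has no parent. A subfamily of $\mathcal K$ is *closed* if it contains all ancestors of its members.

**Lemma 3.** *There are sequences $w_K$, $K\in\mathcal K$, with the following properties.*

*(a) $w_K$ equals $\gamma_K$ on $K$, is nonpositive at the feet of $K$, vanishes elsewhere, and has sum zero.*

*(b) For every closed family $\mathcal F$, the sequence $w_{\mathcal F}=\sum_{K\in\mathcal F}w_K$ satisfies $w_{\mathcal F}(J)\le c_\theta(J)$ for all intervals $J$.*

**Proof.** We construct the sequences one at a time, parents first, and maintain (b) for the intervals already processed. Let $K$ be next. Call a closed family of processed intervals *admissible* if it contains all proper ancestors of $K$. For every admissible $\mathcal F$, the sequence $w_{\mathcal F}$ equals $m_\theta(K)-\gamma_K$ throughout $K$.

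Let $a^*$ be the minimum of $c_\theta(J)-w_{\mathcal F}(J)$ over admissible $\mathcal F$ and intervals $J\supsetneq K$ with the same first step as $K$. Define $b^*$ in the same way for intervals with the same last step. Both numbers are nonnegative. Let $(\mathcal F_1,J_1)$ and $(\mathcal F_2,J_2)$ attain them.

Form an admissible family $\mathcal F$ from the proper ancestors of $K$, the members of $\mathcal F_1$ to the right of $K$, and the members of $\mathcal F_2$ to its left. Then $w_{\mathcal F}=w_{\mathcal F_i}$ on $J_i$. Since $J_1\cap J_2=K$, Lemma 2 and (b) give
$$a^*+b^*=c_\theta(J_1)+c_\theta(J_2)-w_{\mathcal F}(J_1\cup J_2)-w_{\mathcal F}(K)\ge c_\theta(K)-w_{\mathcal F}(K)=\gamma_K|K|.$$
Choose $a\in[0,a^*]$ and $b\in[0,b^*]$ with $a+b=\gamma_K|K|$. Give $w_K$ the value $-a$ at the left foot and $-b$ at the right foot.

Now let $\mathcal F$ be any admissible family, and put $w=w_{\mathcal F}+w_K$. We check that $w(J)\le c_\theta(J)$.

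- If $J$ misses $K$ or contains both feet, then $w_K(J)\le0$.
- If $J\subseteq K$, then $w(J)=|J|m_\theta(K)\le c_\theta(J)$, with equality for $J=K$.
- If $J$ starts in $K$ and contains the right foot, then $w_K(J\cup K)=a\le a^*$, so $w(J\cup K)\le c_\theta(J\cup K)$. By the previous case and Lemma 2,
$$w(J)=w(J\cup K)+w(J\cap K)-w(K)\le c_\theta(J\cup K)+c_\theta(J\cap K)-c_\theta(K)\le c_\theta(J).$$

The remaining case is symmetric. □

**Theorem 1.** *Under joint layering in any tree, every nonleaf node $u$ and every unimodal $g\ge0$ satisfy*
$$\langle g,s_u\rangle\le\langle Mg,x_u\rangle .$$

**Proof.** We show by induction up the tree that
$$\Psi_\theta(s_u)\le\langle h_\theta,x_u\rangle\qquad\text{for all }\theta\ge0.\tag{4}$$
This suffices, because for $\theta=\max g$ we have $c_\theta(K)\ge g(K)$ and $h_\theta=Mg$.

Apply Lemma 3 to the level intervals $\mathcal K$ of $s_u$, and put $w=w_{\mathcal K}$. An interval $K$ and its ancestors contribute $c_\theta(K)$ to $w(K)$. Its descendants contribute nonnegative amounts, and all other intervals contribute zero. Hence
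$$\Psi_\theta(s_u)\le\sum_K\eta_Kw(K)=\langle w,s_u\rangle=\sum_v\langle w,y_v\rangle.$$
We prove $\langle w,y_v\rangle\le\langle h_\theta,z_v\rangle$ for each child $v$.

If $v$ is a client, Lemma 1(a) gives
$$\langle w,y_v\rangle\le\sum_K\gamma_Ky_v(K)\le\sum_K\gamma_Kz_v(K)\le\langle h_\theta,z_v\rangle.$$
The last step holds because $\sum_{K\ni t}\gamma_K$ telescopes to at most $h_\theta(t)$.

If $v$ is a proxy, let $\mathcal F$ be the closed family of intervals in which $v$ is active. For $K\notin\mathcal F$ we have $\langle w_K,y_v\rangle\le0$, so we may assume that $\mathcal F$ is nonempty. Lemma 1(b) gives
$$\langle w,y_v\rangle\le\langle w_{\mathcal F},s_v\rangle-\mu_v\sum_{K\in\mathcal F,\ 1\notin K}\gamma_K.\tag{5}$$

Let $\sigma=\max_{K\in\mathcal F}m_\theta(K)\le\theta$. Then $w_{\mathcal F}\le\sigma$ pointwise. Together with Lemma 3(b), this gives $w_{\mathcal F}(J)\le c_\sigma(J)$ for all $J$. By the level decomposition of $s_v$ and the induction hypothesis,
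$$\langle w_{\mathcal F},s_v\rangle\le\Psi_\sigma(s_v)\le\langle h_\sigma,x_v\rangle.$$

Consider an interval attaining $\sigma$ together with its ancestors. Their coefficients $\gamma_K$ sum to $\sigma$, and those of the intervals containing step 1 sum to at most $h_\sigma(1)$. The sum in (5) is therefore at least $\sigma-h_\sigma(1)$. By (3),
$$\langle w,y_v\rangle\le\langle h_\sigma,z_v\rangle\le\langle h_\theta,z_v\rangle.$$
Summing over the children proves (4). □

**Corollary 1.** *Under joint layering in any tree,*
$$s_u(t)\le\sum_{t'}\frac{x_u(t')}{|t-t'|+1}\le(2\ln T+1)\|x_u\|_\infty .$$
*If $s_u$ is unimodal, then also $\|s_u\|_p\le C_p\|x_u\|_p$ for $1<p<\infty$.*

**Proof.** Take $g=\mathbf 1_{\{t\}}$ for the first claim, and use (2) for the second. □

## 5 Energy in Trees of Arbitrary Depth

Traffic with many peaks needs a different invariant. Fix an interval $I=[i,j]\subseteq[1,T]$. For a sequence $s\ge0$ and $t\in I$, define the running minima
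$$\ell(t)=\min_{i-1\le t'\le t}s(t'),\qquad r(t)=\min_{t\le t'\le j+1}s(t'),$$
and the *excess*
$$E_I(s)=\sum_{t\in I}\bigl(s(t)-\ell(t)-r(t)\bigr)^+ .$$
The two minima allow for traffic that was spread into $I$ from the left and from the right. The next lemma shows that the rest is unavoidable.

**Lemma 4.** *Under joint layering, $E_I(s_u)\le x_u(I)$ for every nonleaf node $u$.*

**Proof.** We use induction up the tree. Write $\ell,r$ for the running minima of $s_u$, and $\ell_v,r_v$ for those of $s_v$ when $v$ is a proxy child. Let
$$S=\{t\in I:s_u(t)>\ell(t)+r(t)\}.$$

For $t\in S$, consider the maximal interval around $t$ on which $s_u\ge s_u(t)$. It lies inside $I$, and both minima are attained outside it. Thus $\ell$ and $r$ are constant on it, and it is contained in $S$. Consequently, $S$ is a disjoint union of level intervals on each of which $\ell$ and $r$ are constant.

Let $K$ be one of these intervals. Let $a\ge i-1$ be the last step before $K$ at which $s_u$ takes the value that $\ell$ has on $K$. Then $a$ is the left foot of a level interval containing $K$. Every proxy active in $K$ is active in that larger interval. By Lemma 1(b), for $t\in K$,
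$$\ell(t)=s_u(a)\ge\sum_v s_v(a)\ge\sum_v\ell_v(t),$$
where $v$ ranges over the proxies active in $K$. The same argument applies to $r$. Lemma 1 now gives
$$\sum_{t\in K}(s_u-\ell-r)(t)\le\sum_{v\text{ client}}z_v(K)+\sum_{\substack{v\text{ proxy}\\ \text{active in }K}}\Bigl(\sum_{t\in K}(s_v-\ell_v-r_v)(t)-\mu_v(K)\Bigr).$$

Sum this over the intervals $K$. A client contributes at most $z_v(I)$. A proxy that is never active contributes zero. Any other proxy contributes at most $E_I(s_v)-\mu_v(I)$, which is at most $z_v(I)$ by induction and (1). The total is at most $x_u(I)$. □

**Theorem 2.** *Under joint layering in any tree, for every nonleaf node $u$ and $1<p<\infty$,*
$$\|s_u\|_p\le p\,2^{p-1}\|x_u\|_p .$$

**Proof.** Drop the subscript $u$. If $I$ is a maximal interval of $\{s>\lambda\}$, then both running minima are at most $\lambda$. Lemma 4, summed over these intervals, gives
$$\sum_t(s(t)-2\lambda)^+\le\sum_{t:\,s(t)>\lambda}x(t).$$
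Multiplying by $\lambda^{p-2}$ and integrating over $\lambda>0$, we obtain
$$\frac{2^{1-p}}{p(p-1)}\|s\|_p^p\le\frac{\langle x,s^{p-1}\rangle}{p-1}\le\frac{\|x\|_p\|s\|_p^{p-1}}{p-1}.$$
Rearranging proves the theorem. □

## 6 Energy under Separate Layering

For separate layering, we remove the unimodality assumption from Theorem 1. The proof follows a proxy's schedule as its buffer grows from zero to its actual size.

### 6.1 Growing the Buffer

A *plateau* of a sequence is a maximal interval of $[1,T]$ on which it is constant. An *ascent* or *descent* is a strict increase or decrease between consecutive steps of $[1,T]$. We distinguish two kinds of plateau.

- A *peak* is entered by an ascent, and either is left by a descent or ends at $T$.
- A *valley* is left by an ascent, and either is entered by a descent or starts at 1.

There is a peak between any two valleys.

Starting from $f_0=s_v$, define $f_\tau$ by lowering each peak $P$ at rate $1/|P|$ and raising each valley $V$ at rate $1/|V|$. Adjacent plateaus merge when their heights meet, which happens at most $T-1$ times.

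**Lemma 5.** *The lexopt input of proxy $v$, smoothed on its own, is $f_{\mu_v}$.*

**Proof.** Put $\beta_\tau(t)=1$ if $f_\tau$ ascends from $t$ to $t+1$. Put $\beta_\tau(t)=0$ if it descends there or if $t\in\{0,T\}$. Interpolate linearly between these points. Then $f_\tau(t)$ changes at rate $\beta_\tau(t)-\beta_\tau(t-1)$.

The buffer content under the input $f=f_{\mu_v}$ is therefore $\int_0^{\mu_v}\beta_\tau(t)\,d\tau\in[0,\mu_v]$, and it is zero at $T$. A peak never falls below its left neighbor, so $f\ge0$. Hence $f$ is valid.

Every ascent or descent of $f$ was present throughout the evolution. The buffer is thus full at each ascent and empty at each descent. Every level interval $K$ of $f$ then carries $s_v(K)-\mu_v(K)$, the least possible amount. As in Lemma 1(c), $f$ minimizes the $\ell_2$ norm. So does the lexopt input, and the minimizer is unique by strict convexity. □

### 6.2 Proof of the Bound

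A *representation* of $f$ is an expression $f=\sum_J\pi_J\mathbf 1_J$ with $\pi_J\ge0$ and intervals $J\subseteq[1,T]$. These intervals may cross. The *load* of the representation on an interval $I$ is
$$\sum_{J\subseteq I}\pi_J|J|.$$

**Lemma 6.** *Let $v$ be a proxy. If $s_v$ has a representation with load at most $x_v(I)$ on every interval $I$, then $f_{\mu_v}$ has one with load at most $z_v(I)$ on every $I$.*

**Proof.** Put $b_\tau(I)=x_v(I)$ if $1\in I$, and $b_\tau(I)=(x_v(I)-\tau)^+$ otherwise. By (1), it suffices to show that every $f_\tau$ has a representation with loads at most $b_\tau$. The set of $\tau$ for which this holds contains 0 and is closed, by compactness. It is therefore enough to pass from $\tau$ to $\tau+\varepsilon$ for all sufficiently small $\varepsilon>0$.

Among the representations of $f_\tau$ with loads at most $b_\tau$, choose one that minimizes $\sum_J\pi_J$. Call $J$ *used* if $\pi_J>0$. No used interval ends immediately before another starts, since joining equal weights of the two would lower $\sum_J\pi_J$ and raise no load.

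It follows that, apart from the two ends of $[1,T]$, used intervals start exactly at the ascents and end exactly at the descents. Every used interval is thus a union of plateaus. If it omits step 1, it contains a peak, namely any of its highest plateaus.

We perform the following changes simultaneously. We take $\varepsilon$ small enough that no weight becomes negative and no plateaus merge.

*Peaks.* For a peak $P$, list the inclusion-minimal used intervals containing $P$ from left to right as $J_1,\dots,J_n$. Both of their endpoints increase along the list. Some used interval starts where $P$ starts, and some used interval ends where $P$ ends, so $J_1\cap J_n=P$. For $k\le k'$,
$$\sum_{i=k}^{k'}\mathbf 1_{J_i}-\sum_{i=k}^{k'-1}\mathbf 1_{J_i\cup J_{i+1}}=\mathbf 1_{J_k\cap J_{k'}}.\tag{6}$$
Subtract weight $\varepsilon/|P|$ from each $J_i$, and add that weight to each $J_i\cup J_{i+1}$. By (6), this lowers exactly $P$, by $\varepsilon/|P|$.

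*Valleys.* For a valley $V$, choose a used interval $J^+$ that starts immediately after $V$. If $1\notin V$, also choose a used interval $J^-$ that ends immediately before $V$. Subtract weight $\varepsilon/|V|$ from each chosen interval, and add that weight to the union of $V$ and the chosen intervals. This raises exactly $V$, by $\varepsilon/|V|$.

The result represents $f_{\tau+\varepsilon}$. We now examine its load on an interval $I$.

Call a peak *covered* if it lies in a used interval contained in $I$. For a covered peak, the $J_i$ contained in $I$ form a nonempty consecutive block. By (6), the change at that peak lowers the load by at least $\varepsilon$. The change at any other peak does not affect the load.

Call a valley *charged* if its new interval lies in $I$. The change at a charged valley raises the load by $\varepsilon$. The change at any other valley does not raise it.

Map each charged valley to the first peak on its right. That peak lies in $J^+$, so it is covered, and the map is injective. Hence the load does not increase. This settles the cases where $1\in I$ or the old load is zero.

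In the remaining case, $I$ contains a used interval that omits step 1, so there is a covered peak. The leftmost covered peak is not in the image of the map, because every charged valley has a covered peak on its left, inside $J^-$. The load therefore falls by at least $\varepsilon$, to at most $x_v(I)-\tau-\varepsilon$. □

**Theorem 3.** *Under separate layering in any tree, every nonleaf node $u$ and every $g\ge0$ satisfy $\langle g,s_u\rangle\le\langle Mg,x_u\rangle$. Consequently,*
$$\|s_u\|_p\le C_p\|x_u\|_p\qquad(1<p<\infty).$$
*The norm bound also holds under joint layering if every path from the server to a client contains at most one proxy.*

**Proof.** We claim that $s_u$ has a representation with load at most $x_u(I)$ on every $I$.

For the aggregate input of the client children, take the level decomposition. Its load on $I$ is at most the traffic in the maximal level intervals contained in $I$. By Lemma 1(a), this is at most the sum of $z_v(I)$ over those clients. For each proxy child, apply the induction hypothesis and Lemmas 5 and 6. Adding these representations proves the claim.

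Since $g(J)\le|J|\min_JMg$, we obtain
$$\langle g,s_u\rangle\le\sum_J\pi_J|J|\min_JMg=\int_0^\infty\sum_{J\subseteq\{Mg>\lambda\}}\pi_J|J|\,d\lambda\le\langle Mg,x_u\rangle.$$
The last step applies the load bound to each maximal interval of $\{Mg>\lambda\}\cap[1,T]$. The norm bound follows from (2).

With one proxy layer, the two procedures agree on the links of the proxies. At the server, joint smoothing gives a norm no larger than separate smoothing, by Lemma 1(c). □

## 7 Tightness of the Bounds

Consider trees in which each client is connected to the server through its own unbuffered proxy. Joint and separate layering coincide on these trees. In this section, $s$ and $x$ refer to the server's link.

**Theorem 4.** *The following statements hold for these trees, with client buffers as in [1].*

*(a) Let $g,\xi\ge0$ be finitely supported, let $1<p<\infty$, and let $\varepsilon>0$. After a common translation of $g$ and $\xi$, there are an instance and a valid schedule with $\|x-\xi\|_p\le\varepsilon$ and $\langle g,s\rangle\ge\langle Mg,x\rangle-\varepsilon$.*

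*(b) For every $T\ge2$, some instance has $\ell_\infty$ loss at least $2\ln T-4$.*

*(c) For $1<p<\infty$, the supremum of the $\ell_p$ loss over all instances is $C_p$.*

**Proof.** Place the supports of $g$ and $\xi$ in an interval $W$ that starts at step $\Lambda+1$, where $\Lambda\ge1$. For each $t\in W$, choose an interval $J_t\subseteq W$ that contains $t$ and attains $Mg(t)$.

For each $t\in W$, create a client with buffer $\xi(t)$ and two frames of size $\xi(t)$. The first frame is due at the left foot of $J_t$, and the second at the last step of $J_t$. With $U(i)=L(i-1)+\xi(t)$, the first frame may be sent at any time before $J_t$, and the second at any time within $J_t$.

The client's lexopt schedule spreads each frame uniformly over its permitted interval, and the proxy passes this schedule on unchanged. Counting only the second frames, we get
$$\langle g,s\rangle\ge\sum_{t\in W}\xi(t)\frac{g(J_t)}{|J_t|}=\langle Mg,\xi\rangle.\tag{7}$$

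The competing schedule spreads all first frames uniformly over $[1,\Lambda]$ and sends the second frame of client $t$ at step $t$. Thus
$$x=\xi+\frac{\|\xi\|_1}{\Lambda}\mathbf 1_{[1,\Lambda]}.$$
As $\Lambda\to\infty$, we have $\|x-\xi\|_p\to0$. By Hölder's inequality, also $\langle Mg,x-\xi\rangle\to0$. This proves (a).

For (b), let $n=\lfloor(T-2)/4\rfloor$ and $\Lambda=|W|=2n+1$. Take $\xi=\mathbf 1_W$, and let $g$ be the indicator of the midpoint of $W$. Then $\|x\|_\infty=1$, while (7) gives
$$\|s\|_\infty\ge2\sum_{k=1}^{n+1}\frac1k-1\ge2\ln\frac T4-1\ge2\ln T-4 .$$

For (c), take $\xi=(Mg)^{q-1}\mathbf 1_W$. By (7) and Hölder's inequality,
$$\frac{\|s\|_p}{\|\xi\|_p}\ge\frac{\|\mathbf 1_WMg\|_q}{\|g\|_q}.$$
By Section 3.3, we can choose $g$ and $W$ to bring the right side arbitrarily close to $C_p$. Then let $\Lambda\to\infty$. Theorem 3 gives the matching upper bound. □

Part (a) shows that the weight $Mg$ in Theorems 1 and 3 cannot be reduced for any $g$. For the weights that those theorems cover, the worst case over all depths is already approached with one layer of unbuffered proxies.

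## 8 Conclusions and Future Work

With constant proxy buffers and no hard bandwidth limits, the cost of scheduling a streaming tree layer by layer is bounded independently of its depth. The worst-case peak loss is $2\ln T\pm O(1)$, and the $\ell_p$ loss is bounded by a function of $p$ alone. The worst-case $\ell_p$ loss is exactly $C_p$ for one proxy layer, and for separate layering at any depth.

Two questions remain. First, for joint layering with several proxy layers, the worst-case $\ell_p$ loss lies between $C_p$ and $p2^{p-1}$. For $p=2$, this is the range from $1+\sqrt2$ to $4$. By Corollary 1, an instance that exceeds $C_p$ must produce traffic that is not unimodal. Second, Lemma 1 can fail when a node has both a finite buffer and a hard bandwidth limit, so that model needs a different argument.
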